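# Staggered Revisions in Adaptive Two-stage Stochastic Programming with an Exact Analysis of Substitutable Resources

Claude

*Autonomous unpublished manuscript*

**Problem Definition:** In adaptive two-stage stochastic programming, each resource is replanned once, in a period announced in advance. Resources that substitute for each other can take turns in responding to information. We ask how their revisions should be staggered, and what staggering is worth.

**Methodology/results:** We answer both questions when substitution is described by a matroid. For every scenario tree and every cost of total capacity, a system of rank $K$ with one revision per resource has the same optimal value as $K$ uncoupled resources with $\lambda_1,\dots,\lambda_K$ revisions. Here $\lambda$ is the conjugate of the rank partition of the matroid. For linear payoffs and for isotropic quadratic tracking, we obtain an exact value formula and compute optimal revision times in polynomial time, also when revisions carry resource-specific fees.

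**Managerial implications:** In these models, the substitution structure affects performance only through $K$ integers, which do not depend on demand, prices or the horizon. Additional flexibility helps only if it changes these integers.

## 1. Introduction

Contracts and lead times often prevent a planner from updating decisions in every period. Basciftci, Ahmed and Gebraeel (2019) model this by allowing each component of the plan one revision, whose period is optimized in advance. They prove that the resulting problem is NP-hard and bound its value for capacity expansion.

Their model is distinctive in that different resources may be revised at different times. In most of their test instances it closes more than 85% of the gap between two-stage and multi-stage planning, and their sample plan spreads six revisions over four periods. Their bounds, however, fix the allocation decisions and then treat each resource separately. Such bounds do not capture the possibility that one resource responds on behalf of another whose revision has been spent.

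This leads to our question: *how many revisions does a system effectively have when each of its resources has one?* One expects $n$ perfect substitutes to behave like one resource with $n$ revisions. Under partial substitution, the answer could depend on every detail of which resources can replace which. We show that it does not. Our contributions are as follows.

1. We prove that, in terms of the ranks attainable in time windows, every matroid is equivalent to the partition matroid with the same rank partition (Theorem 1). The main step is an online coloring argument.
2. We deduce that a coupled capacity expansion system is equivalent to uncoupled resources with explicit revision budgets (Theorem 2). We also characterize when one system is at least as good as another on every instance.
3. We maximize any nonnegative weighted sum of window ranks exactly and in polynomial time (Theorem 3). This solves the revision timing problem for linear payoffs and for isotropic quadratic tracking.
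4. We give an optimal rule for choosing which revision rights to buy (Theorem 4).

Section 2 reviews related work, and Section 3 introduces the models. Section 4 presents the structural results and Section 5 the algorithms. Section 6 works through an instance, and Section 7 concludes. Proofs are in Appendices A and B.

## 2. Literature Review

Huang and Ahmed (2009) bound the value of multi-stage over two-stage capacity planning. Basciftci et al. (2019) extend this analysis to optimized revision times. Two of their algorithms select these times from bounds, while the third has an additive guarantee but solves a mixed-integer program in the revision variables. Kayacık et al. (2024) allow several revisions per component and develop a decomposition method. Wang et al. (2026) let revisions depend on the scenario and focus on a budget shared by all components. Bayraktar et al. (2026) give an exact dynamic program for a layout problem in which all components follow one schedule. To our knowledge, no earlier work gives an exact value formula or an exact polynomial algorithm for many interacting resources with separate revision times.

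Our analysis places the elements of a matroid on a line and evaluates the ranks of intervals. Two special cases are classical. Disjoint intervals of equal weight are handled by the matroid union theorem of Edmonds and Nash-Williams (Schrijver 2003, Chapter 42). Kajitani, Ueno and Miyano (1988) study orderings in which all intervals of one fixed length are independent, and van den Heuvel and Thomassé (2012) treat cyclic versions. For arbitrary weighted intervals, general submodular maximization gives the ratio $1-1/e$ (Calinescu et al. 2011). We solve this case exactly.

We use the rank partition of Dias da Silva (1990) and the principal partition (see Fujishige 2009). The construction behind Theorem 1(b) combines the latter with an ordering of the Kajitani–Ueno–Miyano type. The main new ingredient is the converse, Theorem 1(a). Bérczi et al. (2019) also compare matroids with partition matroids. Their reductions constrain all subsets and incur a loss already in rank two, whereas ours concerns time windows and has no loss.

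## 3. Staggered Revisions: Formulation, Complexity and Value

### 3.1. Formulation

Consider a finite scenario tree with periods $0,1,\dots,T$. Let $\mathcal F_t$ be the information in period $t$, with $\mathcal F_0$ trivial. The set $E$ of $n$ resources carries a loopless matroid $M$ with rank function $r$ and rank $K=r(E)$. Algorithms access $M$ through a rank oracle.

A *calendar* $P$ assigns each resource a set $P_i\subseteq\{1,\dots,T\}$ of revision periods. Let $\sigma_i(t)$ be the last period of $P_i\cup\{0\}$ that does not exceed $t$. An expansion policy $x$ *respects* $P$ if every $x_{it}$ is $\mathcal F_{\sigma_i(t)}$-measurable. Adaptive two-stage calendars are those with $P_i=\{\tau_i\}$ for all $i$.

Given a positive integer $u$, the capacity expansion problem is

$$
V(M,P)=\min\Big\{\Phi(z):\ z_t=\sum_{i\in E}x_{it},\quad \sum_{i\in S}x_{it}\le u\,r(S)\ \ \forall S\subseteq E,\ \forall t,\quad x_{it}\in\mathbb Z_+,\quad x\text{ respects }P\Big\}. \tag{1}
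$$

For example, suppose that each resource can add $u$ modules per period, each module needs a crew qualified for that resource, and each crew can install $u$ modules per period. Then $r(S)$ is the largest number of resources in $S$ that can be matched to distinct qualified crews.

The cost $\Phi$ is an arbitrary function of the random process $z$, with values in $\mathbb R\cup\{+\infty\}$. It may be $\mathbb E\sum_t a_tz_t$ subject to the demand constraints $\sum_{s\le t}z_s\ge\delta_t$, with random prices and demands. It may also include fully adaptive operating decisions. The substantive assumption is that modules from different resources are interchangeable in cost and use. We say that (1) has a *linear payoff* if $\Phi(z)=-\mathbb E\sum_t g_tz_t$, where $g_t$ is the random net value of a module added in period $t$.

A *window* is a set $[s,t]$ of consecutive periods with $1\le s\le t\le T$. Its *rank* under $P$ is

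$$
\rho_P(s,t)=r\big(\{i:P_i\cap[s,t]\ne\emptyset\}\big)=r\big(\{i:\sigma_i(t)\ge s\}\big).
$$

This is the rank of the resources that can respond in period $t$ to news from period $s$.

### 3.2. A motivating example: tracking a demand vector

Window ranks also arise when resources have different outputs. Let $A$ be a $K\times n$ matrix of rank $K$ without zero columns, whose column $i$ is the output of one unit of resource $i$. Let $M$ be its column matroid.

Demand evolves by linear forecast updates, $d_t=\bar d_t+\sum_{s=1}^t\psi(s,t)\varepsilon_s$, with deterministic vectors $\bar d_t$ and scalars $\psi(s,t)$. The shocks $\varepsilon_s\in\mathbb R^K$ are martingale differences with identity covariance. Given weights $\gamma_t\ge0$, the planner chooses real adjustments $x_t$ of either sign, respecting $P$, to minimize

$$
\sum_{t=1}^T\gamma_t\,\mathbb E\Big\|A\sum_{s\le t}x_s-d_t\Big\|^2. \tag{2}
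$$

**Proposition 1.** *The optimal value of (2) is $\sum_{1\le s\le t\le T}\gamma_t\,\psi(s,t)^2\,\big(K-\rho_P(s,t)\big)$.*

### 3.3. Complexity

The common limit $u$ in (1) is essential for tractability.

**Proposition 2.** *Suppose that resource $i$ has its own limit $u_i$ and that the only coupling constraint is $z_t\le B$. Then choosing optimal revision times is strongly NP-hard, even with a linear payoff.*

### 3.4. Value of staggered solutions

Let $V^{TS}$ be the optimal value with no revisions, $V^{MS}$ the value with revisions in all periods, and $V^{ATS}$ the best value over adaptive two-stage calendars. Following Basciftci et al. (2019), we call $V^{TS}-V^{ATS}$ the value of adaptive two-stage (VATS).

We call a problem *window-additive* if there are weights $w(s,t)\ge0$ such that every calendar $P$ improves on $V^{TS}$ by exactly

$$
\sum_{1\le s\le t\le T}w(s,t)\,\rho_P(s,t). \tag{3}
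$$

By Proposition 1, the tracking problem is window-additive.

## 4. Analysis of Staggered Revisions

### 4.1. Effective revision counts

Let $r_m(S)$ be the maximum of $r(Y_1)+\dots+r(Y_m)$ over disjoint sets $Y_1,\dots,Y_m\subseteq S$, with $r_0=0$. The matroid union theorem gives

$$
r_m(S)=\min_{X\subseteq S}\big(|S\setminus X|+m\,r(X)\big). \tag{4}
$$

The differences $r_m(E)-r_{m-1}(E)$ are therefore nonincreasing. They start at $K$, sum to $n$, and form the rank partition of $M$. We call the parts $\lambda_1\ge\dots\ge\lambda_K\ge1$ of the conjugate partition the *effective revision counts*. They are characterized by

$$
\sum_{k=1}^K\min(m,\lambda_k)=r_m(E)\qquad\text{for all }m\ge1. \tag{5}
$$

If $E$ consists of $K$ unrelated classes of perfect substitutes, then the $\lambda_k$ are the class sizes. A general matroid has no such classes, but it has the following weaker structure.

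**Lemma 1.** *In polynomial time, one can partition $E$ into linearly ordered layers $L_1,\dots,L_n$ and $\{1,\dots,K\}$ into groups $G_1,\dots,G_n$, some possibly empty, with two properties. First, $|L_m|=\sum_{k\in G_m}\lambda_k$. Second, every $X\subseteq E$ that meets each layer in consecutive elements satisfies*

$$
r(X)\ge\sum_m\min\big(|G_m|,\,|X\cap L_m|\big).
$$

Our main result compares $M$ with a *free system*, meaning one with $r(S)=|S|$ for all $S$. In a free system with calendar $(Q_k)$, the rank of a window is the number of sets $Q_k$ that meet it.

**Theorem 1.**

*(a) Let $b_1,\dots,b_{K'}$ be nonnegative integers with $\sum_k\min(m,b_k)\ge r_m(E)$ for all $m\ge 1$, for instance $b=\lambda$. For all revision times $\tau\in\{1,\dots,T\}^E$, there are sets of periods $Q_k$ with $|Q_k|\le b_k$ such that*

$$
r(\{i:\tau_i\in W\})\le\big|\{k:Q_k\cap W\ne\emptyset\}\big|\qquad\text{for every window }W.
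$$

*(b) Conversely, for all sets of periods $Q_1,\dots,Q_K$ with $|Q_k|\le\lambda_k$, there are revision times $\tau$ for which the reverse inequality holds for every window.*

The theorem relies on time being a line. Take three resources, any two of which form a base, so that $\lambda=(2,1)$. Revising them in periods 1, 2, 3 gives each of the sets $\{1,2\}$, $\{2,3\}$, $\{3,1\}$ rank two. Two free resources with budgets $(2,1)$ achieve a total of only five on these sets.

### 4.2. Deriving VATS

#### 4.2.1. General costs

The value of (1) depends on the matroid and the calendar only through $K$ and the window ranks.

**Proposition 3.** *Let $(M,P)$ and $(M',P')$ have ranks $K\le K'$ and window ranks $\rho\le\rho'$. Then every process $z$ feasible for the first is feasible for the second. In particular, $V(M',P')\le V(M,P)$.*

Let $V^{\mathrm{free}}(\lambda)$ be the best value of (1) for $K$ free resources when resource $k$ may be revised $\lambda_k$ times.

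**Theorem 2.** *For every scenario tree, every $u$ and every cost $\Phi$, we have $V^{ATS}(M)=V^{\mathrm{free}}(\lambda)$.*

#### 4.2.2. Window-additive problems

**Proposition 4.** *With a linear payoff, problem (1) is window-additive on every scenario tree. Its weights are $w(s,t)=u\,(v_t(s)-v_t(s-1))$, where $v_t(s)=\mathbb E\big[(\mathbb E[g_t\mid\mathcal F_s])^+\big]$.*

Let $H(q)$ be the largest total weight of the windows met by a set of at most $q$ periods. This is the gain of a single resource with $q$ revisions.

**Theorem 3.** *For every loopless matroid and all weights $w\ge0$,*

$$
\max_{\tau}\sum_{1\le s\le t\le T}w(s,t)\,r(\{i:s\le\tau_i\le t\})=\sum_{k=1}^K H(\lambda_k).
$$

*Algorithm 1 finds a maximizer in time polynomial in $n$, $T$ and the encoding length of $w$. In particular, every window-additive problem satisfies $V^{TS}-V^{ATS}=\sum_kH(\lambda_k)$.*

**Remark 1.** Suppose that resource $i$ has $q_i\ge1$ revisions, as in the extension of Kayacık et al. (2024). Replacing it by $q_i$ parallel elements with one revision each preserves $K$ and the window ranks. Theorems 2 and 3 therefore hold with $\lambda$ computed in the enlarged matroid.

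### 4.3. Analytical insights

We first compare two systems without reference to any data.

**Corollary 1.** *For loopless matroids $M$ on $E$ and $M'$ on $E'$, the following are equivalent.*

*(i) $V^{ATS}(M')\le V^{ATS}(M)$ in (1) for every horizon, scenario tree and cost.*

*(ii) $r'_m(E')\ge r_m(E)$ for every $m\ge1$.*

For example, divide $n\ge K$ resources as evenly as possible among $K$ dedicated crews. Then $r_m(E)=\min(n,mK)$, exactly as when every crew is qualified for every resource. Once revisions are optimally staggered, cross-training these crews has no value.

Next we evaluate the relative performance measure of Basciftci et al. (2019).

**Corollary 2.** *The function $H$ is concave. In a window-additive problem with $V^{TS}>V^{MS}$,*

$$
\frac{V^{TS}-V^{ATS}}{V^{TS}-V^{MS}}=\frac1K\sum_{k=1}^K\frac{H(\lambda_k)}{H(T)}\ \ge\ \frac{r_T(E)}{KT}.
$$

*For every $M$ and $T$, some linear payoff attains this bound.*

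By comparison, the best common revision period closes the fraction $H(1)/H(T)$, however many resources there are.

## 5. Solution Methodology

For window-additive problems, we solve $K$ single-resource timing problems and distribute the resulting periods over the layers.

**Algorithm 1 (Stagger)**

1. Compute $\lambda$ and the ordered layers and groups of Lemma 1.
2. For each $k$, compute a list $Q_k$ of exactly $\lambda_k$ periods, repetitions allowed, that attains $H(\lambda_k)$.
3. For each $m$, merge the lists $Q_k$, $k\in G_m$, in nondecreasing order. Give the $j$th period to the $j$th resource of $L_m$.

Step 2 is a shortest path computation on the nodes $0,\dots,T+1$. For $a<b$, the length of arc $(a,b)$ is the total weight of the windows strictly between $a$ and $b$. The length of a path from $0$ to $T+1$ is then the weight missed by its interior nodes, so we take a shortest path with at most $\lambda_k+1$ arcs.

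Now suppose that the right to revise resource $i$ costs $c_i\ge0$, and that a resource without this right follows a static plan. Put $\Delta_m=H(m)-H(m-1)$.

**Algorithm 2 (Select and Stagger)**

1. Number the resources so that $c_1\le\dots\le c_n$.
2. For each $i$, let $\ell_i$ be the least $m$ with $r_m(\{1,\dots,i\})>r_m(\{1,\dots,i-1\})$.
3. Buy the rights in $S^*=\{i:c_i<\Delta_{\ell_i}\}$, and apply Algorithm 1 to the restriction of $M$ to $S^*$.

**Theorem 4.** *In a window-additive problem, Algorithm 2 runs in polynomial time and maximizes the gain net of fees. The optimal net gain is $\sum_i(\Delta_{\ell_i}-c_i)^+$.*

Thus resource $i$ is valued as the $\ell_i$th revision of a single resource. Given Theorem 3, the success of a greedy rule reflects the discrete concavity of sums of rank functions along a chain of matroid quotients (Shioura 2012). We give a direct proof.

## 6. Numerical Illustration

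Consider the tracking problem with random-walk demand and no discounting, so that $w\equiv1$. A set of $q$ periods divides the interval from $0$ to $T+1$ into $q+1$ gaps, and a gap of length $g$ contains $g(g-1)/2$ missed windows. Nearly equal gaps are optimal, so $H(q)/H(T)\to q/(q+1)$ as $T\to\infty$. In the limit, optimal staggering closes the fraction

$$
\frac1K\sum_{k=1}^K\frac{\lambda_k}{\lambda_k+1}
$$

of the gap, whereas a common revision period closes one half.

For $T=11$, the values $H(1),\dots,H(4)$ are $36,48,54,57$, and $H(T)=66$. Table 1 covers every system with six resources and rank three.

**Table 1.** Value of staggering for $n=6$, $K=3$ and $T=11$.

| Calendar | Gain | Gap closed |
|---|---|---|
| Common period, any $\lambda$ | 108 | 54.5% |
| Optimal, $\lambda=(4,1,1)$ | 129 | 65.2% |
| Optimal, $\lambda=(3,2,1)$ | 138 | 69.7% |
| Optimal, $\lambda=(2,2,2)$ | 144 | 72.7% |

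For instance, let $A$ have the columns $e_1,\ e_1,\ e_1,\ e_1+e_2,\ e_2+e_3,\ e_3$. Then $r_m(E)=3,5,6$ for $m=1,2,3$, so $\lambda=(3,2,1)$. The optimal lists are $\{3,6,9\}$, $\{4,8\}$ and $\{6\}$. The first three resources form one layer and receive the first list. The other three share the remaining lists, which gives $\tau=(3,6,9,4,6,8)$.

## 7. Conclusion

We determined the effect of staggered revisions when substitution is described by a matroid. The system behaves like $K$ uncoupled resources with the revision budgets (5), and window-additive problems can be solved exactly in polynomial time.

Two questions remain. For general $\Phi$, Theorem 2 removes the substitution structure but leaves the timing problem of the free system, whose complexity we have not settled. Model (1) also excludes resource-specific expansion costs and unequal limits. By Proposition 2, the natural goal for unequal limits is an approximation guarantee.

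## Appendix A. Staggered Revisions for the Tracking Problem

We prove Proposition 1. Put $X_t=\sum_{s\le t}x_s$. Since $\sigma_i$ is nondecreasing, $x$ respects $P$ if and only if $X$ does. We may therefore optimize each $X_t$ separately.

Fix $t$ and let $D_s=\mathbb E[X_t\mid\mathcal F_s]-\mathbb E[X_t\mid\mathcal F_{s-1}]$. This vector is supported on $S_s=\{i:\sigma_i(t)\ge s\}$. Orthogonality of martingale differences gives

$$
\mathbb E\|AX_t-d_t\|^2=\|A\,\mathbb EX_t-\bar d_t\|^2+\sum_{s=1}^t\mathbb E\|AD_s-\psi(s,t)\varepsilon_s\|^2 .
$$

Let $\Pi_s$ be the orthogonal projection onto the span of the columns in $S_s$. The $s$th term of the sum is at least

$$
\psi(s,t)^2\,\mathbb E\|\varepsilon_s-\Pi_s\varepsilon_s\|^2=\psi(s,t)^2\big(K-\rho_P(s,t)\big).
$$

Choose a vector $\xi$ with $A\xi=\bar d_t$, and matrices $C_s$ with $AC_s=\Pi_s$ whose rows outside $S_s$ vanish. Then $X_t=\xi+\sum_s\psi(s,t)C_s\varepsilon_s$ has the required measurability and attains all these bounds. ∎

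## Appendix B. Technical Proofs

We use the matroid union theorem in the following form (Schrijver 2003, Chapter 42). Take matroids on a common ground set with rank functions $r^1,\dots,r^m$. The unions of one independent set from each are the independent sets of a matroid, in which $S$ has rank $\min_{X\subseteq S}\big(|S\setminus X|+\sum_jr^j(X)\big)$. A largest union, its decomposition and a minimizing $X$ can be found in polynomial time.

We write $J+e$ for $J\cup\{e\}$ and put $f_m(X)=m\,r(X)-|X|$. Submodularity and monotonicity of $r$ give

$$
f_m(X\cup Y)+f_{m+1}(X\cap Y)\le f_m(Y)+f_{m+1}(X).
$$

This yields a standard *uncrossing property* over the subsets of any fixed set. If $Y$ minimizes $f_m$ and $X$ minimizes $f_{m+1}$, then $X\cup Y$ minimizes $f_m$ and $X\cap Y$ minimizes $f_{m+1}$.

### B.1. Proof of Proposition 2

We first define the *single-opportunity instance*. Let $\theta$ be uniform on $\{1,\dots,T+1\}$, and let period $t$ reveal whether $\theta=t$. The tree has $O(T^2)$ nodes. Set $g_t=1$ if $\theta=t$, and $g_t=-1$ otherwise. For $s<t\le T$ we have $\mathbb P(\theta=t\mid\mathcal F_s)\le1/2$, so $\mathbb E[g_t\mid\mathcal F_s]\le0$.

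Hence only resources with $\tau_i=t$ can earn a positive expected payoff in period $t$. The best payoff under $\tau$ is

$$
\frac1{T+1}\sum_{t=1}^T\min\Big(B,\sum_{i:\tau_i=t}u_i\Big).
$$

When $\sum_iu_i=TB$, this equals $TB/(T+1)$ if and only if $\tau$ splits the $u_i$ into $T$ groups of sum $B$. Deciding whether such a split exists includes 3-Partition, which is strongly NP-complete (Garey and Johnson 1979). ∎

### B.2. Proof of Lemma 1

*Layers.* The set $Z_1=E$ minimizes $f_1$. Given a minimizer $Z_m$ of $f_m$, let $Z_{m+1}$ be its intersection with a minimizer of $f_{m+1}$. By uncrossing, $Z_{m+1}$ minimizes $f_{m+1}$. Since $M$ is loopless, $Z_{n+1}=\emptyset$.

Give $L_m=Z_m\setminus Z_{m+1}$ the matroid rank function $\varphi_m(Y)=r(Y\cup Z_{m+1})-r(Z_{m+1})$. Put $K_m=\varphi_m(L_m)$ and $h_m=|L_m|-mK_m$. For $Y\subseteq L_m$, the inequalities $f_{m+1}(Y\cup Z_{m+1})\ge f_{m+1}(Z_{m+1})$ and $f_m(Y\cup Z_{m+1})\ge f_m(Z_m)$ together read

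$$
|Y|\le m\,\varphi_m(Y)+\min\big(\varphi_m(Y),h_m\big). \tag{6}
$$

Taking $Y=\emptyset$ and $Y=L_m$ shows that $0\le h_m\le K_m$.

*Groups.* Associate with $L_m$ a list of $K_m$ numbers, of which $h_m$ equal $m+1$ and the rest equal $m$. They sum to $|L_m|$.

Fix $j\le n+1$. The layers $m\ge j$ contribute $r(Z_j)$ numbers, each at least $j$. The other numbers are at most $j$ and sum to $|E\setminus Z_j|$. Truncating all the numbers at $j$ and adding gives $j\,r(Z_j)+|E\setminus Z_j|$, which equals $r_j(E)$ by (4). By (5), the numbers are $\lambda_1,\dots,\lambda_K$ in some order. This defines the groups, with $|G_m|=K_m$.

*Orders.* Apply the union theorem to $m$ copies of $\varphi_m$ and the truncation $\min(\varphi_m,h_m)$. By (6), $L_m$ splits into $m$ independent sets and one further independent set of size at most $h_m$. Since $|L_m|=mK_m+h_m$, the first $m$ sets are bases of $\varphi_m$.

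List the further set first, and then the bases one at a time. While listing a base, choose as the next element one that is not spanned by the last $K_m-1$ listed elements, or by all listed elements if there are fewer. Such an element exists because the base has rank $K_m$. It has not been listed before, since the listed elements of this base are among those last elements.

In the resulting order, any set of at most $K_m$ consecutive elements is independent for $\varphi_m$. For $X$ as in the lemma, submodularity now gives

$$
r(X)=\sum_m\big[r(X\cap Z_m)-r(X\cap Z_{m+1})\big]\ge\sum_m\varphi_m(X\cap L_m)=\sum_m\min\big(K_m,|X\cap L_m|\big).
$$

All steps take polynomial time. ∎

### B.3. Proof of Theorem 1

**Part (a).** List $E$ in nondecreasing order of $\tau$. We color the elements one at a time, using color $k$ at most $b_k$ times, so that every set $J$ of consecutive elements contains at least $r(J)$ colors. The resources revised in a window are consecutive, so the sets $Q_k=\{\tau_i: i\text{ has color }k\}$ then prove (a).

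At any stage, let $R$ be the set of uncolored elements and $\beta_k\ge0$ the remaining budget of color $k$. A *tail* is a final segment of the colored elements, possibly empty. Write $C(J)$ for the set of colors in a tail $J$. For $m\ge1$, define

$$
\Lambda_m(J,R)=\max\big\{r(J\cup Y_1)+r(Y_2)+\dots+r(Y_m):\ Y_1,\dots,Y_m\subseteq R\text{ disjoint}\big\},
$$

$$
U_m(J)=\sum_k\min\big(m,\ \beta_k+\mathbf 1[k\in C(J)]\big).
$$

Informally, $\Lambda_m$ bounds the number of colors that $m$ disjoint intervals can require when the first one continues $J$, and $U_m$ is the number that the budgets can supply. We maintain the invariant

$$
r(J)\le|C(J)|\quad\text{and}\quad\Lambda_m(J,R)\le U_m(J)\qquad\text{for all tails }J\text{ and all }m\ge1. \tag{7}
$$

Initially the only tail is empty, and (7) is the hypothesis on $b$. Every set of consecutive elements is a tail at some stage, so it suffices to preserve (7).

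*The coloring rule.* Let $e$ be the next element. Call a tail $J$ *critical* if $r(J+e)>|C(J)|$. By (7), this means $r(J+e)=|C(J)|+1$. The empty tail is critical because $e$ is not a loop. Let $J^*$ be the longest critical tail. Since

$$
|C(J^*)|+1=r(J^*+e)\le\Lambda_1(J^*,R)\le U_1(J^*),
$$

some color outside $C(J^*)$ has a positive budget. Give $e$ a color $k^*\notin C(J^*)$ whose remaining budget $\beta^*$ is largest among the colors outside $C(J^*)$.

Primes denote quantities after this step. The new tails are $\emptyset$ and the sets $J+e$, where $J$ is an old tail.

*The first inequality of (7).* If $J$ is not critical, then $r(J+e)\le|C(J)|$ already. If $J$ is critical, then $J\subseteq J^*$, so $k^*\notin C(J)$. Hence $J+e$ has $|C(J)|+1=r(J+e)$ colors.

*The second inequality for the empty tail.* Here $\Lambda_m(\emptyset,R')=r_m(R')$. If $m<\beta^*$, then

$$
U'_m(\emptyset)=U_m(\emptyset)\ge r_m(R)\ge r_m(R').
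$$

If $m\ge\beta^*$, then $U'_m(\emptyset)=U_m(\emptyset)-1$, and every color outside $C(J^*)$ has $\beta_k\le m$. Taking $Y_1=\{e\}$ in $\Lambda_{m+1}$ gives

$$
|C(J^*)|+1+r_m(R')\le\Lambda_{m+1}(J^*,R)\le U_{m+1}(J^*)=|C(J^*)|+U_m(\emptyset).
$$

Thus $r_m(R')\le U'_m(\emptyset)$.

*The second inequality for a tail $J+e$.* Adding $e$ to $Y_1$ shows that every old tail $J$ satisfies

$$
\Lambda_m(J+e,R')\le\Lambda_m(J,R)\le U_m(J). \tag{8}
$$

Only the term of color $k^*$ can differ between $U'_m(J+e)$ and $U_m(J)$. It is unchanged if $k^*\notin C(J)$ or $m\le\beta^*$, and then (8) suffices.

In the remaining case, $k^*\in C(J)$ and $m>\beta^*$, and we have $U'_m(J+e)=U_m(J)-1$. Tails are nested and $k^*\notin C(J^*)$, so $J$ strictly contains $J^*$ and is not critical. Put $d=|C(J)|-|C(J^*)|$. Then

$$
r(J+e)-r(J^*+e)\le d-1.
$$

By submodularity, this bound persists when any set $Y_1$ is added to both arguments. Moreover, every color outside $C(J^*)$ has $\beta_k\le m-1$, so $U_m(J)=U_m(J^*)+d$. Applying (8) to $J^*$, we obtain

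$$
\Lambda_m(J+e,R')\le\Lambda_m(J^*+e,R')+d-1\le U_m(J^*)+d-1=U'_m(J+e).
$$

This establishes (7) after the step and proves (a).

**Part (b).** Extend each $Q_k$ to a list of exactly $\lambda_k$ periods, allowing repetitions, and define $\tau$ by Step 3 of Algorithm 1. For a window $W$, the set $X=\{i:\tau_i\in W\}$ meets each layer in consecutive elements. The number of lists $Q_k$, $k\in G_m$, that meet $W$ is at most $\min(|G_m|,|X\cap L_m|)$. Summing over $m$ and applying Lemma 1 proves (b). ∎

### B.4. Proof of Proposition 3

Let $x$ be feasible for $(M,P)$ and fix $t$. We reproduce $z_t$ in the second system by passing each commitment to a resource whose information is at least as recent.

By successive extension, choose a base $B_t$ of $M'$ that contains a base of $\{i:\sigma'_i(t)\ge s\}$ for each $s=t,t-1,\dots,0$. Let $n_s$ count its elements with $\sigma'_i(t)=s$. Then $n_s+\dots+n_t$ equals $\rho'(s,t)$ for $s\ge1$, and equals $K'$ for $s=0$.

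Let $N_s=\sum_{i:\sigma_i(t)\le s}x_{it}$, with $N_{-1}=0$. For $s\ge 0$, the variable $N_s$ is $\mathcal F_s$-measurable, and $N_t=z_t$. The constraints of (1) and the hypothesis give

$$
z_t-N_{s-1}\le u\,(n_s+\dots+n_t),\qquad 0\le s\le t. \tag{9}
$$

Define $y_{-1}=0$ and $y_s=\min(N_s,\ y_{s-1}+u\,n_s)$. Each increment $y_s-y_{s-1}$ is an $\mathcal F_s$-measurable integer between $0$ and $u\,n_s$. Distribute it by a fixed rule among the $n_s$ corresponding elements of $B_t$, giving at most $u$ to each. Give zero to all resources outside $B_t$.

This decision respects $P'$. It is feasible because its support is independent and its entries are at most $u$. Unrolling the recursion shows that its total is

$$
y_t=\min\Big(N_t,\ \min_{0\le s\le t}\big[N_{s-1}+u\,(n_s+\dots+n_t)\big]\Big),
$$

which equals $z_t$ by (9). ∎

### B.5. Proof of Theorem 2

Both systems have rank $K$. Theorem 1(a) with $b=\lambda$ and Proposition 3 give $V^{\mathrm{free}}(\lambda)\le V^{ATS}(M)$. Theorem 1(b) and Proposition 3 give the reverse inequality. ∎

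### B.6. Proof of Proposition 4

Conditional Jensen's inequality gives $w\ge0$. Apply the construction of B.4 with $(M',P')=(M,P)$. It shows that we may restrict period $t$ to the resources in $B_t$, for which the rank constraints reduce to $x_{it}\le u$. The best expected payoff of $i\in B_t$ is then

$$
u\,v_t(\sigma_i(t))=u\,v_t(0)+\sum_{s=1}^{\sigma_i(t)}w(s,t).
$$

Exactly $\rho_P(s,t)$ of the $K$ elements of $B_t$ have $\sigma_i(t)\ge s$. Summing over $i$ and $t$, and subtracting the payoff without revisions, gives (3). ∎

### B.7. Proof of Theorem 3

Multiply the inequalities of Theorem 1(a), with $b=\lambda$, by the window weights and add them. This bounds the objective of every $\tau$ by $\sum_kH(\lambda_k)$. Algorithm 1 applies the construction of Theorem 1(b) to lists that attain the values $H(\lambda_k)$, so it meets the bound. Its running time is polynomial by Lemma 1 and the shortest path formulation in Section 5. ∎

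### B.8. Proof of Corollary 1

Assume (ii), so that in particular $K\le K'$. Given revision times for $M$, apply Theorem 1(a) with $b$ equal to the effective revision counts of $M'$, and then apply Theorem 1(b) to $M'$. No window rank decreases, so Proposition 3 gives (i).

Conversely, use the tree and payoff of the single-opportunity instance in (1). Here $V^{TS}=0$, and Proposition 4 gives $w(t,t)=u/(T+1)$ with all other weights zero. Hence $H(q)=u\min(q,T)/(T+1)$. Theorem 3 and (5) yield

$$
V^{ATS}(M)=-\frac{u\,r_T(E)}{T+1}.
$$

Taking $T=m$ shows that (i) implies (ii). ∎

### B.9. Proof of Corollary 2

Concavity of $H$ is a known property of shortest paths with Monge lengths (Aggarwal et al. 1994), and we include a short argument. Take optimal lists of $q-1$ and $q+1$ periods. Sort their $2q$ entries and deal them alternately into two lists of length $q$. A window containing $j$ entries meets exactly $\min(2,j)$ of the new lists and at most that many of the old ones. Hence $2H(q)\ge H(q-1)+H(q+1)$.

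By (3), $V^{TS}-V^{MS}=KH(T)$, so Theorem 3 gives the stated equality. Since $H(0)=0$ and $H$ is constant from $T$ onward, concavity gives $H(q)/H(T)\ge\min(q,T)/T$. The bound now follows from (5). The instance in B.8 attains it. ∎

### B.10. Proof of Theorem 4

Write $[i]=\{1,\dots,i\}$ and $I_m=\{i:r_m([i])>r_m([i-1])\}$. This is the greedy base of the matroid with rank function $r_m$. Since $I_n=E$, every $\ell_i$ is at most $n$, and the algorithm runs in polynomial time.

We first show that $I_m\subseteq I_{m+1}$. Let $X$ minimize $f_m$ over the subsets of $[i]$, so that $r_m([i])=|[i]\setminus X|+m\,r(X)$. Using $X\setminus\{i\}$ in (4) for the set $[i-1]$ gives

$$
r_m([i-1])\le r_m([i])-1\quad\text{if }i\notin X.
$$

Thus $i\in I_m$ whenever some minimizer omits $i$. Conversely, if $i\in I_m$, then $r_m([i])=r_m([i-1])+1$, so a minimizer over the subsets of $[i-1]$ is also a minimizer over the subsets of $[i]$. Therefore $i\in I_m$ if and only if some minimizer of $f_m$ over the subsets of $[i]$ omits $i$.

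Intersecting such a minimizer with a minimizer of $f_{m+1}$ gives, by uncrossing, a minimizer of $f_{m+1}$ that omits $i$. Hence $I_m\subseteq I_{m+1}$, and so $I_m=\{i:\ell_i\le m\}$.

By Corollary 2, the $\Delta_m$ are nonincreasing, and they vanish for $m>T$. For $y\ge0$, let $m(y)$ be the number of indices $m$ with $\Delta_m>y$. By Theorem 3 applied to the restriction of $M$ to $S$, the best gain from the rights in $S$ is

$$
\Gamma(S)=\sum_{m\ge1}\Delta_m\big(r_m(S)-r_{m-1}(S)\big)=\int_0^\infty r_{m(y)}(S)\,dy .
$$

The set $E_y=\{i:c_i\le y\}$ is an initial segment of $E$, so

$$
r_m(S)\le r_m(E_y)+|S\setminus E_y|=|E_y\cap I_m|+|S\setminus E_y| .
$$

Put $m=m(y)$ and integrate. Since $\int_0^\infty|S\setminus E_y|\,dy=\sum_{i\in S}c_i$, we obtain

$$
\Gamma(S)-\sum_{i\in S}c_i\le\int_0^\infty\big|\{i:c_i\le y<\Delta_{\ell_i}\}\big|\,dy=\sum_i(\Delta_{\ell_i}-c_i)^+ .
$$

Finally, independence of $I_m$ gives $r_m(S^*)\ge|S^*\cap I_m|$. Integrating yields $\Gamma(S^*)\ge\sum_{i\in S^*}\Delta_{\ell_i}$, so $S^*$ attains the bound. ∎
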